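# Generalized Vector Equilibrium Problems with Subacyclic Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Chiang, Chadli and Yao on strong solutions of generalized vector equilibrium problems requires a multi-valued mapping with convex values. We prove that convexity can be replaced by *subacyclicity*, which asks for a chain of stable cohomology operations, each vanishing on the values in one prescribed degree. The condition holds for acyclic values, and also for certain two-cell complexes that are acyclic for no nontrivial cohomology theory. It is necessary as well as sufficient for families of $(m-1)$-connected finite complexes of dimension at most $3m/2$, $m\geqslant2$, which contain a point and are closed under wedges. For arbitrary families of finite complexes, it is necessary once wedges of suspensions are admitted as values.

**Key words:** Generalized vector equilibrium problems, Strong solutions, Nonacyclic values, Cohomology operations

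## 1. Introduction

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space $X$, let $D$ be a Hausdorff space, and let $T:K\to2^D$ be a multi-valued mapping. Let $\mathcal Z$ be a real topological vector space ordered by a closed convex cone $C\neq\mathcal Z$ with $\operatorname{Int}C\neq\emptyset$. Given a trifunction $f:K\times D\times K\to\mathcal Z$, the generalized vector equilibrium problem (GVEP) asks for

$$\widehat x\in K\ \text{ and }\ \widehat y\in T(\widehat x)\quad\text{such that}\quad f(\widehat x,\widehat y,u)\notin-\operatorname{Int}C\quad\text{for all }u\in K.$$

Since one $\widehat y$ serves for all $u$, the point $\widehat x$ is called a *strong solution*. The choice $\mathcal Z=\mathbb R$, $C=[0,\infty)$ and $f(x,y,u)=\langle y,u-x\rangle$ gives the generalized variational inequality.

Chiang, Chadli and Yao (2004, Theorem 3.1) obtained strong solutions for upper semicontinuous $T$ with compact convex values, under convexity, closedness and coercivity assumptions on $f$. In results of this kind, convex values can be replaced by acyclic ones. This goes back to Eilenberg and Montgomery (1946); see Shioji (1991), Lin and Park (1998), and Plubtieng and Sitthithakerngkiet (2011). Abstract classes of mappings, such as that of Chang and Yen (1996), take the needed intersection property as a hypothesis and leave open which values guarantee it.

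Two extensions of acyclicity are closest to our work. Connelly (1974) proved a fixed point theorem on the $n$-ball in which the values may have reduced cohomology in degree $j$ over a set of dimension at most $n-j-2$; see also Bourgin (1972). Dydak and Kozlowski (1991) extended the Vietoris–Begle theorem from ordinary cohomology to the theory defined by any spectrum. Both approaches require the groups of one fixed theory to vanish.

We let the theory change with the degree, and we require only that the operations leading from one theory to the next vanish on the values. This condition, called subacyclicity, includes both extensions and admits further values. In the cases specified below it cannot be weakened.

Section 2 contains the definition and the topological facts that we use.

In Section 3, we prove the theorem of Chiang, Chadli and Yao for subacyclic values (Theorem 3.1). When $K$ is compact and finite-dimensional, exceptional sets of Connelly's type are also allowed (Theorem 3.2).

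In Section 4, we exhibit two-cell complexes which are allowed as values although no nontrivial cohomology theory vanishes on them (Theorem 4.1). We then prove two converses. For $(m-1)$-connected finite complexes of dimension at most $3m/2$, $m\geqslant2$, taken together with their wedges, subacyclicity is necessary even for variational inequalities on a ball (Theorem 4.2). For arbitrary finite complexes, it is necessary if wedges of suspensions are admitted (Theorem 4.3).

We write $\operatorname{co}(A)$ for the convex hull of $A$, and call it a *polytope* when $A$ is finite and nonempty. The graph of $T$ is $\operatorname{Gr}T$. The closed unit ball of $\mathbb R^n$ is $B^n$, and its boundary is $S^{n-1}$. Compact spaces are Hausdorff, and $\dim$ is the covering dimension, with $\dim\emptyset=-1$.

## 2. Preliminaries

An upper semicontinuous mapping is always understood to have nonempty compact values. The part of its graph lying over a compact set is then compact.

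For spectra we refer to Adams (1974). The sphere spectrum is $\mathbb S$. Let $E$ be a spectrum, represented by an $\Omega$-spectrum of CW complexes $E(k)$. For a compact pair $(M,M')$, let $E^k(M,M')$ be the group of pointed homotopy classes of maps $M/M'\to E(k)$. This is the Čech extension of the cohomology theory $E$ (see Lee and Raymond, 1968). It has the following standard properties, and the sequences and isomorphisms below are natural in $E$.

(a) It is homotopy invariant and has exact sequences of triples and suspension isomorphisms. In particular, $E^n(B^n,S^{n-1})=\pi_0E$.

(b) *(Excision)* A map of compact pairs $(M,M')\to(N,N')$ which carries $M\setminus M'$ homeomorphically onto $N\setminus N'$ induces isomorphisms.

(c) *(Continuity)* If a class in $E^k(M,M')$ vanishes on $(N,N\cap M')$, where $N$ is closed, then it also vanishes when $N$ is replaced by some closed neighborhood of $N$.

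For a nonempty compact space $F$, put

$$\widetilde E^k(F)=\operatorname{coker}\big(E^k(\text{point})\to E^k(F)\big)\cong E^{k+1}(\operatorname{Cone}F,F).$$

A *finite complex* is a finite CW complex with a vertex as base point. We use the same letter for its suspension spectrum, so that $\widetilde E^k(F)=[\Sigma^{-k}F,E]$.

Let $E\to\tau E$ be the Postnikov truncation which preserves $\pi_i$ for $i\leqslant0$ and kills $\pi_i$ for $i>0$. The spaces $(\tau E)(k)$ with $k<0$ are contractible. Hence

$$\widetilde{\tau E}{}^{\,k}(F)=0\quad\text{for all }k<0.\tag{1}$$

**DEFINITION 2.1.** An *$n$-chain* is a sequence of maps of spectra

$$E_n\xrightarrow{\theta_{n-1}}E_{n-1}\longrightarrow\cdots\longrightarrow E_1\xrightarrow{\theta_0}E_0$$

whose composite induces a nonzero homomorphism $\pi_0E_n\to\pi_0E_0$. We say that $\theta_j$ *annihilates* a nonempty compact space $F$ if the homomorphism

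$$\theta_j:\widetilde E_{j+1}^{\,j}(F)\longrightarrow\widetilde E_j^{\,j}(F)$$

is zero. A family $\mathcal F$ of nonempty compact spaces is *$n$-subacyclic* if there is an $n$-chain in which every $\theta_j$ annihilates every member of $\mathcal F$.

**REMARK 2.1.**

(i) An $n$-subacyclic family is $k$-subacyclic for $k<n$, as one sees by keeping the last $k$ maps.

(ii) Suppose that $\pi_0E\neq0$ and that $\widetilde E^j(F)=0$ for all $F\in\mathcal F$ and $0\leqslant j<n$. The constant chain of identity maps of $E$ shows that $\mathcal F$ is $n$-subacyclic. This covers compact convex sets, and compact spaces that are Čech acyclic over a fixed nonzero abelian group.

We shall use the following form of the definition of dimension. It is obtained by slightly enlarging the members of a fine closed cover of $J$.

**PROPOSITION 2.1.** *Let $\mathcal O$ be an open cover of a compact metric space $\Delta$, and let $J\subset\Delta$ be closed with $\dim J\leqslant k$. Then there are finitely many closed subsets of $\Delta$, each contained in a member of $\mathcal O$, whose interiors cover $J$ and no $k+2$ of which have a common point.*

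The next two results are needed only in Section 4.

**THEOREM 2.2. (Freudenthal)** *Let $Q$ and $P$ be finite complexes, and let $k\geqslant2$. If $P$ is $(k-1)$-connected and $\dim Q\leqslant2k-1$, then every stable map $Q\to P$ is represented by a continuous pointed map.*

**THEOREM 2.3. (Toda, 1971, Lemma 3.1)** *Let $\mathcal M$ be a finite graded module over the mod $p$ Steenrod algebra $\mathcal A$. Assume that*

$$\operatorname{Ext}_{\mathcal A}^{\,l,\,l+k-2}(\mathcal M,\mathbb F_p)=0\quad\text{whenever }l\geqslant3\text{ and }\mathcal M^k\neq0.$$

*Then $\mathcal M\cong H^*(E;\mathbb F_p)$ for some spectrum $E$ that is bounded below.*

## 3. Existence Results

For $u\in K$, we write

$$G(u)=\{(x,y)\in\operatorname{Gr}T:\ f(x,y,u)\notin-\operatorname{Int}C\}.$$

Our main existence result reads as follows.

**THEOREM 3.1.** *Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $D$ be a Hausdorff space. Let $T:K\to2^D$ be upper semicontinuous, and let $f:K\times D\times K\to\mathcal Z$. Suppose that:*

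(i) *For every polytope $\Delta\subset K$, the family $\{T(x):x\in\Delta\}$ is $(\dim\Delta)$-subacyclic.*

(ii) *If $A\subset K$ is finite, $x\in\operatorname{co}(A)$ and $y\in T(x)$, then $(x,y)\in G(u)$ for some $u\in A$.*

(iii) *For every $u\in K$ and every polytope $\Delta\subset K$, the set $G(u)\cap(\Delta\times D)$ is closed in $\Delta\times D$.*

(iv) *If $u\in K$, if a net $(x_\alpha,y_\alpha)$ in $\operatorname{Gr}T$ converges to $(x,y)\in\operatorname{Gr}T$, and if*

$$f(x_\alpha,y_\alpha,tu+(1-t)x)\notin-\operatorname{Int}C\quad\text{for all }\alpha\text{ and }0\leqslant t\leqslant1,$$

*then $(x,y)\in G(u)$.*

(v) *(Coercivity) There are a nonempty compact set $K_0\subset K$ and a nonempty compact convex set $K_1\subset K$ such that, for every $x\in K\setminus K_0$ and $y\in T(x)$, some $u\in K_1$ satisfies $f(x,y,u)\in-\operatorname{Int}C$.*

*Then the problem (GVEP) has a strong solution.*

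**REMARK 3.1.**

(i) Theorem 3.1 contains Theorem 3.1 of Chiang, Chadli and Yao (2004). Their values are convex, so our (i) holds by Remark 2.1. Their conditions (i) and (iii) imply our (ii), by their Proposition 2.3. Their conditions (iv), (v) and (vi) imply our (iii), (iv) and (v), respectively.

(ii) By their Lemma 4.1, a trifunction of their class (SPM) satisfies (iv). Their Theorem 4.1 therefore extends to subacyclic values as well.

We deduce Theorem 3.1 from a finite-dimensional result, in which the operations need not annihilate all the values.

**THEOREM 3.2.** *Let $K$ be compact and convex of finite dimension $n$, and let $T$ be upper semicontinuous. Suppose that condition (ii) of Theorem 3.1 holds and that every $G(u)$ is closed. Suppose also that there is an $n$-chain such that, for $0\leqslant j<n$, every compact subset of*

$$\{x\in K:\ \theta_j\text{ does not annihilate }T(x)\}$$

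*has dimension at most $n-j-2$. Then the problem (GVEP) has a strong solution.*

For the constant chain of ordinary cohomology, the dimension bounds are those of Connelly (1974).

The main step is the next lemma. It is a fiberwise analogue of the ghost lemma of stable homotopy theory (see Christensen, 1998). The proof uses the space which Segal (1968) associates with a cover.

**LEMMA 3.1.** *Let $\Delta$ be a compact metric space with $\dim\Delta\leqslant n$, let $(M,M')$ be a compact pair, and let $\mu:M\to\Delta$ be continuous. For a spectrum $H$ and a closed set $V\subset\Delta$, write*

$$H^k\langle V\rangle=H^k\big(\mu^{-1}(V),\,\mu^{-1}(V)\cap M'\big).$$

*Let $\varphi_i:H_i\to H_{i+1}$, $0\leqslant i\leqslant n$, be maps of spectra. Suppose that, for each $i$, every compact subset of*

$$J_i=\big\{x\in\Delta:\ \varphi_i\text{ is nonzero on }H_i^{\,n-i}\langle\{x\}\rangle\big\}$$

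*has dimension at most $i-1$. Then $\varphi_n\cdots\varphi_0$ is zero on $H_0^{\,n}(M,M')$.*

*Proof.* By a *cover* we mean a finite family $\mathcal U$ of closed sets whose interiors cover $\Delta$. Let $N(\mathcal U)$ be its nerve. For a closed simplex $\sigma$ of the nerve, let $U_\sigma$ be the intersection of the corresponding members of $\mathcal U$. Put $M_{\mathcal U}^{-1}=\emptyset$ and

$$M^i_{\mathcal U}=\bigcup_{\dim\sigma\leqslant i}\mu^{-1}(U_\sigma)\times\sigma\ \subset\ M\times N(\mathcal U).$$

All cohomology groups of these spaces are taken relative to the parts lying over $M'$. Excision and suspension give

$$H^n(M^i_{\mathcal U},M^{i-1}_{\mathcal U})\cong\bigoplus_{\dim\sigma=i}H^{n-i}\langle U_\sigma\rangle.\tag{2}$$

Suppose that $\mathcal V$ refines $\mathcal U$. Assigning to each member of $\mathcal V$ a member of $\mathcal U$ containing it defines a simplicial map $\kappa:N(\mathcal V)\to N(\mathcal U)$. The map $\mathrm{id}\times\kappa$ sends $M^i_{\mathcal V}$ into $M^i_{\mathcal U}$ and commutes with the projections to $M$. In terms of (2), it pulls $(c_\sigma)$ back to the family whose component at an $i$-simplex $\omega$ is $\pm c_{\kappa(\omega)}|V_\omega$ if $\kappa$ is injective on $\omega$, and is zero otherwise.

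Let $a_0\in H_0^n(M,M')$ and $a_{i+1}=\varphi_ia_i$. We claim that for $0\leqslant i\leqslant n+1$ there is a cover $\mathcal U$ such that $a_i$ pulls back to zero on $M_{\mathcal U}^{i-1}$. This is trivial for $i=0$.

Assume the claim for some $i\leqslant n$. By exactness, the pullback of $a_i$ to $M^i_{\mathcal U}$ is the image of a family $(c_\sigma)$ in (2). The pullback of $a_{i+1}$ is then the image of $(d_\sigma)$, where $d_\sigma=\varphi_ic_\sigma$. Let $J$ be the set of those $x$ for which some $d_\sigma$ with $x\in U_\sigma$ has nonzero restriction to $\{x\}$. Then $J\subset J_i$.

Let $x\notin J$. Since $\mu$ is a closed map, continuity gives a closed neighborhood $W_x$ of $x$, contained in a member of $\mathcal U$, such that

$$d_\sigma|(W_x\cap U_\sigma)=0\quad\text{for every }i\text{-simplex }\sigma.\tag{3}$$

In particular, $W_x$ misses $J$. Thus $J$ is closed, and so $\dim J\leqslant i-1$.

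By Proposition 2.1, there are finitely many closed sets, each contained in a member of $\mathcal U$, whose interiors cover $J$ and no $i+1$ of which meet. For $i=0$ we take no sets. The complement of the union of their interiors is compact and misses $J$, so it is covered by the interiors of finitely many $W_x$. Together, these sets form a cover $\mathcal V$ refining $\mathcal U$.

Every $i$-simplex $\omega$ of $N(\mathcal V)$ has one of the sets $W_x$ as a vertex, and then $V_\omega\subset W_x\cap U_{\kappa(\omega)}$. By (3), the family $(d_\sigma)$ pulls back to zero. Hence $a_{i+1}$ vanishes on $M^i_{\mathcal V}$, and the claim follows.

We now have a cover $\mathcal U$ for which $a_{n+1}$ vanishes on $M^n_{\mathcal U}$. This property passes to refinements, so we may assume that $\dim N(\mathcal U)\leqslant n$. A partition of unity subordinate to the interiors of the members of $\mathcal U$ defines a map $\lambda:\Delta\to N(\mathcal U)$. Then $z\mapsto(z,\lambda(\mu(z)))$ is a section of $M^n_{\mathcal U}\to M$. Therefore $a_{n+1}=0$. □

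**LEMMA 3.2.** *Let $\rho$ be a continuous map of a compact space $\Gamma$ onto $B^n$. Suppose that there is an $n$-chain such that, for $0\leqslant j<n$, every compact subset of $\{x:\theta_j\text{ does not annihilate }\rho^{-1}(x)\}$ has dimension at most $n-j-2$. Then every continuous $g:\Gamma\to B^n$ satisfies $g(z)=\rho(z)$ for some $z\in\Gamma$.*

*Proof.* We may assume $n\geqslant1$. Write $S=S^{n-1}$ and $\Gamma_0=\rho^{-1}(S)$. Suppose that there is no such $z$. Let $r(z)\in S$ be the point where the ray from $g(z)$ through $\rho(z)$ leaves $B^n$. Then $r$ is continuous, and $r=\rho$ on $\Gamma_0$. The linear homotopy from $\rho$ to $r$ shows that $\rho^*:E^n(B^n,S)\to E^n(\Gamma,\Gamma_0)$ is zero for every spectrum $E$.

Let $M$ be the mapping cylinder of $\rho$, with $\Gamma$ as its free end and with projection $\mu:M\to B^n$. Put $M'=\Gamma\cup\mu^{-1}(S)$. By homotopy invariance and excision, the exact sequence of the triple $(M,M',\mu^{-1}(S))$ reads

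$$E^n(M,M')\longrightarrow E^n(B^n,S)\xrightarrow{\ \rho^*\ }E^n(\Gamma,\Gamma_0).$$

We obtain a surjection $E^n(M,M')\to\pi_0E$, natural in $E$.

We apply Lemma 3.1 to the sequence $E_n\to\cdots\to E_0\to\tau E_0$. Over $x\in S$, all the groups $H^k\langle\{x\}\rangle$ vanish. Over $x\notin S$, the pair of fibers is $(\operatorname{Cone}F,F)$ with $F=\rho^{-1}(x)$. For $i<n$ and $j=n-1-i$, the homomorphism defining $J_i$ is therefore $\theta_j$ on $\widetilde E^{\,j}_{j+1}(F)$, and $n-j-2=i-1$. The set $J_n$ is empty by (1).

It follows that $E_n^n(M,M')\to(\tau E_0)^n(M,M')$ is zero. By the natural surjection above, $\pi_0E_n\to\pi_0\tau E_0=\pi_0E_0$ is zero. This contradicts the definition of an $n$-chain. □

*Proof of Theorem 3.2.* The set $K$ is homeomorphic to $B^n$, and $\Gamma=\operatorname{Gr}T$ is compact. The fiber of the projection $\rho:\Gamma\to K$ over $x$ is homeomorphic to $T(x)$.

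If there is no strong solution, the open sets $\Gamma\setminus G(u)$ cover $\Gamma$. Choose a finite subcover, indexed by $u_1,\dots,u_k$, and a subordinate partition of unity $\lambda_1,\dots,\lambda_k$. Lemma 3.2, applied to $g=\sum\lambda_iu_i$, gives $z=(x,y)\in\Gamma$ with $x=g(z)$. Put $A=\{u_i:\lambda_i(z)>0\}$. Then $x\in\operatorname{co}(A)$, while $z\notin G(u)$ for all $u\in A$. This contradicts (ii). □

*Proof of Theorem 3.1.* We follow the limiting argument of Brézis, Nirenberg and Stampacchia (1972), which is also used by Chiang, Chadli and Yao.

Let $L\subset K$ be convex and let $L_0\subset L$ be nonempty and compact. Suppose that

$$N_\Delta=(L_0\times D)\cap\bigcap_{u\in\Delta}G(u)\neq\emptyset\quad\text{for every polytope }\Delta\subset L.\tag{4}$$

We claim that some $(\widehat x,\widehat y)$ with $\widehat x\in L_0$ belongs to $G(u)$ for all $u\in L$. The sets $N_\Delta$ have the finite intersection property and lie in the compact set $\operatorname{Gr}T\cap(L_0\times D)$. Hence their closures have a common point $(\widehat x,\widehat y)$ in that set. Given $u\in L$, take $\Delta=\operatorname{co}\{\widehat x,u\}$ and a net in $N_\Delta$ converging to $(\widehat x,\widehat y)$. Condition (iv) gives $(\widehat x,\widehat y)\in G(u)$, as claimed.

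Now let $\Delta'\subset K$ be a polytope, and take $L=L_0=\operatorname{co}(K_1\cup\Delta')$, which is compact. By (i)–(iii), Theorem 3.2 applies on every polytope in $L$, so (4) holds. The claim gives a pair $(x,y)$ belonging to $G(u)$ for all $u\in K_1\cup\Delta'$. By (v), $x\in K_0$.

Since $\Delta'$ was arbitrary, (4) holds for $L=K$ and $L_0=K_0$. A second application of the claim gives a strong solution. □

## 4. The Class of Subacyclic Families

For a family $\mathcal F$ of finite complexes, let $\bigvee\mathcal F$ denote the family of finite wedges (one-point unions) of its members. Repetitions are allowed, and the empty wedge is a point. An operation annihilating the members of $\mathcal F$ also annihilates those of $\bigvee\mathcal F$.

We first show that it suffices to find a theory which vanishes in the range of degrees occupied by the cells of the values.

**PROPOSITION 4.1.** *Let $1\leqslant m\leqslant d$. Let $\mathcal F$ be a family of compact spaces, each homotopy equivalent to a finite complex with one vertex and all other cells of dimensions between $m$ and $d$. Suppose that there is a spectrum $E$ with $\pi_0E\neq0$ and $\widetilde E^j(F)=0$ for all $F\in\mathcal F$ and $m\leqslant j\leqslant d$. Then $\mathcal F$ is $n$-subacyclic for every $n$.*

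*Proof.* Put $E_j=\mathbb S$ for $j>d$, $E_j=E$ for $m\leqslant j\leqslant d$, and $E_j=\tau E$ for $j<m$. Let $\theta_d$ represent a nonzero element of $\pi_0E$, let $\theta_{m-1}$ be the truncation, and let the other maps be identities. This gives an $n$-chain for every $n$.

Moreover, $\widetilde E_j^{\,j}(F)=0$ for every $j$. For $j>d$ this holds for dimensional reasons, and for $m\leqslant j\leqslant d$ it is assumed. For $j<m$ it follows by induction on the cells, since $\pi_{k-j}\tau E=0$ for $k\geqslant m$. □

Let $p\geqslant5$ be a prime, and put $q=2p-2$ and $s=pq-2$. Let $\beta$ be the classical element $\beta_1$ of order $p$ in $\pi_s\mathbb S$. For $m\geqslant s+2$ it is represented by a map $S^{m+s}\to S^m$, and we put

$$W=S^m\cup_\beta e^{m+s+1}.$$

For example, $p=5$ and $m=40$ give $W=S^{40}\cup_\beta e^{79}$.

**THEOREM 4.1.** *The compact spaces homotopy equivalent to members of $\bigvee\{W\}$ form an $n$-subacyclic family for every $n$. Thus condition (i) of Theorem 3.1 holds if every $T(x)$ is contractible or homotopy equivalent to $W$. On the other hand, $\widetilde E^*(W)\neq0$ for every spectrum $E$ with $\pi_*E\neq0$.*

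*Proof.* For every spectrum $E$ there are exact sequences

$$\pi_{i+1}E\xrightarrow{\beta}\pi_{i+1+s}E\longrightarrow\widetilde E^{\,m-i}(W)\longrightarrow\pi_iE\xrightarrow{\beta}\pi_{i+s}E.\tag{5}$$

If $\widetilde E^*(W)=0$, then $\beta$ acts bijectively on $\pi_*E$. Since $\beta$ is nilpotent (Nishida, 1973), this forces $\pi_*E=0$. The last assertion follows.

For the first assertion, we construct a spectrum $E$ such that

$$\pi_sE\neq0,\quad\text{and}\quad\beta:\pi_iE\to\pi_{i+s}E\ \text{ is bijective for }-1\leqslant i\leqslant s+1.\tag{6}$$

By (5), the reduced cohomology of $W$ in the theory $\Sigma^{-s}E$ then vanishes in degrees $m,\dots,m+s+1$. Since $\pi_0\Sigma^{-s}E\neq0$, Proposition 4.1 will finish the proof.

Let $\Lambda\subset\mathcal A$ be the Hopf subalgebra generated by the reduced power $P^1$. It is a truncated polynomial algebra of height $p$. We use the following standard facts (see Ravenel, 1986, Chapters 3 and 4). By change of rings,

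$$\operatorname{Ext}_{\mathcal A}(\mathcal A\otimes_\Lambda\mathbb F_p,\mathbb F_p)=\operatorname{Ext}_\Lambda(\mathbb F_p,\mathbb F_p)=\mathbb F_p[b]\otimes\mathbb F_p[h]/(h^2),$$

where $h\in\operatorname{Ext}^{1,q}$ and $b\in\operatorname{Ext}^{2,pq}$. In the Adams spectral sequence of the sphere, $\beta$ is detected by a class in $\operatorname{Ext}_{\mathcal A}^{2,pq}(\mathbb F_p,\mathbb F_p)$ whose restriction to $\Lambda$ is a nonzero multiple of $b$.

Let $\mathcal M$ be the quotient of $\mathcal A\otimes_\Lambda\mathbb F_p$ by its part of degree at least $2s+4$. The groups $\operatorname{Ext}^{l,t}$ of that part vanish for $t-l<2s+4$. Hence passing to $\mathcal M$ does not change $\operatorname{Ext}^{l,t}$ for $t-l\leqslant2s+2$. In this range, $\operatorname{Ext}_{\mathcal A}(\mathcal M,\mathbb F_p)$ has the following basis.

| class | $1$ | $h$ | $b$ | $hb$ | $b^2$ |
|---|---|---|---|---|---|
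| $l$ | $0$ | $1$ | $2$ | $3$ | $4$ |
| $t-l$ | $0$ | $q-1$ | $s$ | $s+q-1$ | $2s$ |

To apply Theorem 2.3, it is enough to check that $\mathcal M$ vanishes in degrees $s+q+1$ and $2s+2$. These are congruent to $-1$ and $-2$ modulo $q$, and are smaller than $2p^3-1$. Below degree $2p^3-1$, a Milnor basis element of $\mathcal A$ involves at most three exterior generators, so its degree is congruent to $0$, $1$, $2$ or $3$ modulo $q$. Since $q\geqslant8$, the required vanishing holds.

Thus $\mathcal M=H^*(E;\mathbb F_p)$ for a spectrum $E$ that is bounded below, and we may take $E$ to be $p$-complete. No two numbers in the last row of the table differ by one. The Adams spectral sequence of $E$ therefore shows that, for $i\leqslant2s+1$, the group $\pi_iE$ is $\mathbb Z/p$ when $i$ appears in that row and is zero otherwise.

This spectral sequence is a module over that of the sphere. Hence $\beta$ maps $\pi_0E$, $\pi_{q-1}E$ and $\pi_sE$ isomorphically onto $\pi_sE$, $\pi_{s+q-1}E$ and $\pi_{2s}E$, respectively. For the other $i$ in (6), both groups vanish. This proves (6). □

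We turn to necessity. Regard $B^n$ as a subset of $\mathbb R^n\times\{0\}\subset\mathbb R^N$. We say that a family $\mathcal F$ has *property $(\mathrm{VI})_n$* if, for every $N\geqslant n$ and every upper semicontinuous $T:B^n\to2^{\mathbb R^N}$ with values homeomorphic to members of $\mathcal F$, there exist

$$\widehat x\in B^n\ \text{ and }\ \widehat y\in T(\widehat x)\quad\text{such that}\quad\langle\widehat y,u-\widehat x\rangle\geqslant0\quad\text{for all }u\in B^n.\tag{7}$$

Problem (7) always satisfies conditions (ii)–(v) of Theorem 3.1. Hence every $n$-subacyclic family has property $(\mathrm{VI})_n$.

**THEOREM 4.2.** *Let $n\geqslant1$ and $m\geqslant2$, and let $\mathcal F$ be a family of $(m-1)$-connected finite complexes of dimension at most $3m/2$. The following statements are equivalent.*

(a) *$\mathcal F$ is $n$-subacyclic.*

(b) *For $\dim K\leqslant n$, Theorem 3.1 remains true when (i) is replaced by the assumption that every $T(x)$ is homeomorphic to a member of $\bigvee\mathcal F$.*

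(c) *$\bigvee\mathcal F$ has property $(\mathrm{VI})_n$.*

**THEOREM 4.3.** *Let $n\geqslant1$, and let $\mathcal F$ be any family of finite complexes. Write $\Sigma^k\mathcal F$ for the family of their $k$-fold suspensions. Then $\mathcal F$ is $n$-subacyclic if and only if $\bigvee\Sigma^k\mathcal F$ has property $(\mathrm{VI})_{n+k}$ for every $k\geqslant0$.*

Two lemmas prepare the proofs. By an *$\mathcal F$-tower of length $n$* we mean cofiber sequences of spectra

$$Q_j\xrightarrow{g_j}P_j\longrightarrow Q_{j+1}\xrightarrow{\partial_j}\Sigma Q_j,\qquad0\leqslant j<n,$$

with $Q_0=\mathbb S$ and $P_j\in\bigvee\mathcal F$. Define $c_j:\Sigma^{-j}Q_j\to\mathbb S$ by $c_0=\mathrm{id}$ and $c_{j+1}=c_j\circ\Sigma^{-j-1}\partial_j$. The first lemma adapts the resolutions by projective classes of Christensen (1998), with a different class in each degree.

**LEMMA 4.1.** *A family $\mathcal F$ of finite complexes fails to be $n$-subacyclic if and only if there is an $\mathcal F$-tower of length $n$ with $c_n=0$. If the members of $\mathcal F$ are $(m-1)$-connected and have dimension at most $d$, such a tower can be chosen with $P_j$ a point unless $m\leqslant j\leqslant d$.*

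*Proof.* Suppose that a tower with $c_n=0$ is given, and that maps $\theta_j:E_{j+1}\to E_j$ annihilate the members of $\mathcal F$. Let $a_n\in\pi_0E_n$ and $a_j=\theta_ja_{j+1}$. We have $a_nc_n=0$. If $a_{j+1}c_{j+1}=0$, exactness gives $a_{j+1}c_j=\alpha\circ\Sigma^{-j}g_j$ for some $\alpha\in\widetilde E^{\,j}_{j+1}(P_j)$. Since $\theta_j\alpha=0$, we get $a_jc_j=0$. By descending induction, $a_0=0$. Thus the maps $\theta_j$ do not form an $n$-chain.

Conversely, suppose that $\mathcal F$ is not $n$-subacyclic. Put $E_n=\mathbb S$. Given $E_{j+1}$, let $R_j$ be the wedge of one copy of $\Sigma^{-j}F$ for each $F\in\mathcal F$ and each nonzero class in $\widetilde E^{\,j}_{j+1}(F)$. These classes define a map $R_j\to E_{j+1}$. Let $\theta_j:E_{j+1}\to E_j$ be the map to its cofiber, and let $\eta_j:\mathbb S\to E_j$ be the composite of the maps constructed so far. Every $\theta_j$ annihilates the members of $\mathcal F$, so our assumption forces $\eta_0=0$.

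We construct a tower with $\eta_jc_j=0$ for all $j$. Suppose that this has been achieved for some $j<n$. Then $\theta_j\eta_{j+1}c_j=0$, so $\eta_{j+1}c_j$ factors through $R_j$. Since $Q_j$ is a finite spectrum, it factors through a finite subwedge $\Sigma^{-j}P_j$, by a map $\Sigma^{-j}g_j$. If $g_j$ is null, we take $P_j$ to be a point. Let $Q_{j+1}$ be the cofiber of $g_j$. Then $\eta_{j+1}c_{j+1}=0$. Finally, $\eta_n=\mathrm{id}$ gives $c_n=0$.

Under the additional assumptions, descending induction shows that $R_j$ is trivial and $E_j=\mathbb S$ for $j>d$. Ascending induction shows that $Q_j=S^j$ and $g_j$ is null for $j<m$. In both cases $P_j$ is a point. □

**LEMMA 4.2.** *Let $\Gamma\subset\mathbb R^k$ be compact, and let $\rho:\Gamma\to B^n$ be a continuous surjection. Suppose that a continuous map $r:\Gamma\to S^{n-1}$ agrees with $\rho$ on $\rho^{-1}(S^{n-1})$. Then the family of fibers of $\rho$ does not have property $(\mathrm{VI})_n$.*

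*Proof.* Put $T(x)=\{(r(z),z):\rho(z)=x\}\subset\mathbb R^{n+k}$. This set is homeomorphic to $\rho^{-1}(x)$. The graph of $T$ is compact, so $T$ is upper semicontinuous. For $y=(r(z),z)\in T(x)$ and $u=-r(z)\in B^n$, we have

$$\langle y,u-x\rangle=-1-\langle r(z),x\rangle<0,$$

because either $|x|<1$ or $r(z)=x$. Thus (7) has no solution. □

*Proof of Theorem 4.2.* Theorem 3.1 and Remark 2.1 (i) give (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (a) fails. We construct a counterexample to (c).

Put $d=\lfloor3m/2\rfloor$ and take a tower as in Lemma 4.1. If $n\leqslant m$, all the $P_j$ are points and $c_n$ is an equivalence, which is impossible. Hence $n\geqslant m+1$. For $\delta=\max\{0,d-m-1\}$, it follows that

$$d+\delta\leqslant2m-1\quad\text{and}\quad n+\delta\leqslant2n-3.\tag{8}$$

We first realize each $Q_j$ by a finite complex of dimension at most $j+\delta$, together with a surjection $\rho_j:Q_j\to S^j$. Start with $Q_0=S^0=\{-1,1\}$ and $\rho_0=\mathrm{id}$. Suppose that $Q_j$ has been realized. If $P_j$ is not a point, then $m\leqslant j\leqslant d$, so $\dim Q_j\leqslant2m-1$ by (8). By Theorem 2.2, we may in all cases represent $g_j$ by a cellular map.

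Let $Q_{j+1}$ be its mapping cone. It is obtained from $(Q_j\times[-1,1])\sqcup P_j$ by collapsing $Q_j\times\{-1\}$ and identifying $(z,1)$ with $g_j(z)$. Its dimension is at most $j+1+\delta$, since $d\leqslant j+1+\delta$ for $j\geqslant m$. Define

$$\rho_{j+1}(z,t)=\big(\sqrt{1-t^2}\,\rho_j(z),\,t\big),\qquad\rho_{j+1}(P_j)=\{(0,\dots,0,1)\}.$$

The fibers of $\rho_{j+1}$ are $P_j$, a point, and copies of the fibers of $\rho_j$. So every fiber of $\rho_n$ is homeomorphic to a member of $\bigvee\mathcal F$. Also, $\rho_{j+1}$ is the collapse of $P_j$ followed by the suspension of $\rho_j$. The stable class of $\rho_n$ is therefore $\pm\Sigma^nc_n=0$.

Next we remove a cap from the sphere. Let $x_0$ be the first coordinate on $S^n$. The preimage of $\{x_0<0\}$ is the open cell $\{-1\}\times(-1,1)^n$, and its complement in $Q_n$ is a subcomplex $Q'$. On this cell, $\rho_n$ is a homeomorphism onto $\{x_0<0\}$, and $x_0=-\prod_i\sqrt{1-t_i^2}$. The cap $\{x_0\leqslant-1/2\}$ thus corresponds to

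$$\Big\{t\in(-1,1)^n:\ \prod_i(1-t_i^2)\geqslant\tfrac14\Big\},$$

which is a compact convex neighborhood of the origin. Put

$$B=\{x\in S^n:x_0\geqslant-\tfrac12\},\qquad\Gamma=\rho_n^{-1}(B),\qquad\Gamma_0=\rho_n^{-1}(\partial B).$$

Then $\Gamma_0$ is an $(n-1)$-sphere with a collar in $\Gamma$, and $Q_n$ is obtained from $\Gamma$ by attaching a cone on $\Gamma_0$. Radial projection in the cell gives a deformation retraction of $\Gamma$ onto $Q'$.

Consider the cofiber sequence

$$\Gamma_0\longrightarrow\Gamma\longrightarrow Q_n\longrightarrow Q_n/\Gamma\cong S^n/B.$$

The last map factors through $\rho_n$, so it is stably null. Hence the inclusion $\Gamma_0\to\Gamma$ has a stable left inverse. Since $\Gamma\simeq Q'$ and $\dim Q'\leqslant2(n-1)-1$ by (8), Theorem 2.2 represents this inverse by a continuous map $\Gamma\to\Gamma_0$. Its restriction to $\Gamma_0$ has degree one, and so is homotopic to the identity. The homotopy extension property now gives a retraction $r_0:\Gamma\to\Gamma_0$.

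Identify $B$ with $B^n$, and embed the finite complex $Q_n$ in a Euclidean space. Lemma 4.2, applied to $\rho=\rho_n|\Gamma$ and $r=\rho\circ r_0$, shows that (c) fails. □

*Proof of Theorem 4.3.* We first note that $\mathcal F$ is $n$-subacyclic if and only if $\Sigma^k\mathcal F$ is $(n+k)$-subacyclic. Indeed, $\widetilde E^{j+k}(\Sigma^kF)=\widetilde E^j(F)$. Thus the first $n$ maps of a chain for $\Sigma^k\mathcal F$ form a chain for $\mathcal F$. In the other direction, we continue a chain for $\mathcal F$ by $k$ copies of $\tau E_0$ and use (1). The "only if" part now follows from Theorem 3.1.

Suppose that $\mathcal F$ is not $n$-subacyclic. A tower involves only finitely many members of $\mathcal F$. By Lemma 4.1, some finite subfamily $\mathcal F_0$ is therefore not $n$-subacyclic. Let $d_0$ bound the dimensions of its members, and take $k\geqslant\max\{2,2d_0\}$. The members of $\Sigma^k\mathcal F_0$ are $(k-1)$-connected and have dimension at most $3k/2$, and this family is not $(n+k)$-subacyclic. By Theorem 4.2, $\bigvee\Sigma^k\mathcal F_0$ does not have property $(\mathrm{VI})_{n+k}$. Hence neither does $\bigvee\Sigma^k\mathcal F$. □

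**REMARK 4.1.**

(i) The complex $W$ of Theorem 4.1 cannot be replaced by $W'=S^m\vee S^{m+s+1}$, although the two have the same cohomology ring. Let $\Gamma$ be the mapping cylinder of the inclusion $S^m\to W'$, and let $\rho:\Gamma\to B^{m+1}$ collapse $W'$ to the center. Since $W'$ retracts onto $S^m$, Lemma 4.2 gives an unsolvable inequality (7) in which one value is a copy of $W'$ and all the others are points.

(ii) Constant chains would not suffice for Theorem 4.1. Suppose that $\beta^k=0$, $m\geqslant ks$ and $n>m$. If $\widetilde E^j(W)=0$ for $0\leqslant j<n$, then (5) shows that $\beta^k$ is injective on $\pi_0E$. Hence $\pi_0E=0$.

(iii) Theorems 3.1 and 3.2 allow arbitrary compact values that satisfy their hypotheses. Necessity has been proved only for finite complexes, with wedges admitted, and with suspensions admitted outside the range of Theorem 4.2.

## References

1. Adams, J.F. (1974), *Stable Homotopy and Generalised Homology*, University of Chicago Press, Chicago.
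2. Bourgin, D.G. (1972), Cones and Vietoris–Begle type theorems, *Transactions of the American Mathematical Society* 174, 155–183.
3. Brézis, H., Nirenberg, L. and Stampacchia, G. (1972), A remark on Ky Fan's minimax principle, *Bollettino della Unione Matematica Italiana* 6, 293–300.
4. Chang, T.H. and Yen, C.L. (1996), KKM property and fixed point theorems, *Journal of Mathematical Analysis and Applications* 203, 224–235.
5. Chiang, Y., Chadli, O. and Yao, J.C. (2004), Generalized vector equilibrium problems with trifunctions, *Journal of Global Optimization* 30, 135–154.
6. Christensen, J.D. (1998), Ideals in triangulated categories: phantoms, ghosts and skeleta, *Advances in Mathematics* 136, 284–339.
7. Connelly, R. (1974), An extension of Brouwer's fixed-point theorem to nonacyclic, set valued functions, *Proceedings of the American Mathematical Society* 43, 214–218.
8. Dydak, J. and Kozlowski, G. (1991), Vietoris–Begle theorem and spectra, *Proceedings of the American Mathematical Society* 113, 587–592.
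9. Eilenberg, S. and Montgomery, D. (1946), Fixed point theorems for multi-valued transformations, *American Journal of Mathematics* 68, 214–222.
10. Lee, C.N. and Raymond, F. (1968), Čech extensions of contravariant functors, *Transactions of the American Mathematical Society* 133, 415–434.
11. Lin, L.J. and Park, S. (1998), On some generalized quasi-equilibrium problems, *Journal of Mathematical Analysis and Applications* 224, 167–181.
12. Nishida, G. (1973), The nilpotency of elements of the stable homotopy groups of spheres, *Journal of the Mathematical Society of Japan* 25, 707–732.
13. Plubtieng, S. and Sitthithakerngkiet, K. (2011), Existence result of generalized vector quasiequilibrium problems in locally $G$-convex spaces, *Fixed Point Theory and Applications* 2011, Article ID 967515.
14. Ravenel, D.C. (1986), *Complex Cobordism and Stable Homotopy Groups of Spheres*, Academic Press, Orlando.
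15. Segal, G. (1968), Classifying spaces and spectral sequences, *Publications Mathématiques de l'IHÉS* 34, 105–112.
16. Shioji, N. (1991), A further generalization of the Knaster–Kuratowski–Mazurkiewicz theorem, *Proceedings of the American Mathematical Society* 111, 187–195.
17. Toda, H. (1971), On spectra realizing exterior parts of the Steenrod algebra, *Topology* 10, 53–65.
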